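# On the Optimal Convergence Rate of Distributed Sub-model Training with Rolling Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

In rolling sub-model training, each client works on a window of the parameters that moves cyclically through $R$ positions. Deng, Qiao and Mahdavi recently proved a convergence rate for shuffled windows. It requires many passes over all $R$ positions and has a residual error proportional to the dimension. We propose a stratified way to choose the windows. After $n$ communication rounds on a strongly convex problem, its mask sampling error is $O(1/n^2)$, with no dependence on $R$, the dimension or the data heterogeneity. The gradient noise averages out over all samples, and the residual bound is dimension-free. We prove a matching lower bound for every algorithm that uses rolling masks. For dyadic capacities, this determines the minimax rate up to universal constants, from a short burn-in until $n=R/16$. We also show that the objective induced by Bernoulli masks admits no such rate.

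## 1 Introduction

We study a federation of $N$ clients that wants to solve

$$\min_{w\in\mathcal W}\ F(w):=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w):=\mathbb E_{\xi\sim\mathcal D_i}[\ell(w;\xi)],$$

over a compact convex set $\mathcal W\subset\mathbb R^d$. FedAvg [1] asks every client to hold all $d$ parameters. Partial training methods such as IST [2], HeteroFL [3] and FedRolex [4] send a client only a masked model $m\odot w$. In rolling schemes, the mask is a window that wraps around the model.

Such training does not minimize $F$. It minimizes a surrogate, the average of the masked losses, as shown for quadratics by Shulgin and Richtárik [5] and more generally by Demidovich et al. [6]. A guarantee therefore has two parts: a rate of convergence to the surrogate's minimizer, and a residual error.

Deng, Qiao and Mahdavi [7, Theorem 3] gave such a guarantee for rolling masks. They reshuffle the $R$ positions in each of $T$ epochs, so there are $n=RT$ rounds. The shuffling term in their bound has order $R/n^2$, which is the usual rate of random reshuffling [8, 9]. If the window advances one coordinate at a time, then $R=d$ and even one epoch is expensive. This leads to our question: *what is the best accuracy that $n$ rounds of rolling sub-model training can achieve?*

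The answer rests on a property that shuffling discards. During a full turn of the window, every coordinate enters once and leaves once. The masked models thus trace a curve whose squared increments sum to at most $2\|w\|^2$, however large $R$ is.

**Contribution.**

- We give an algorithm whose surrogate error, after a burn-in, is
$$O\Big(\frac{L^2W^2}{p\mu Nn^2}+\frac{\delta^2}{p\mu NKn}\Big).$$
Here $L$ and $\mu$ are the smoothness and strong convexity constants, $W$ is the radius of the domain, $p$ is the mean capacity, $\delta^2$ is the gradient variance, and $K$ is the number of samples per client and round. We also cover $\mu=0$, and we reduce the residual bound of [7] by a factor of order at least $d$ (Section 2).
- We show that this rate is optimal in all of these parameters. The lower bound for the first term allows unlimited local computation. It holds on instances with zero residual, so it also applies to $F$ itself (Section 3.1).
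- We separate rolling masks from Bernoulli masks. For the latter, no algorithm improves on order $1/(n\log n)$, even with exact gradients (Section 3.2).

The appendix contains further related work and all proofs.

## 2 Distributed Sub-model Training via Stratified Rolling

Split the coordinates into $R$ blocks, indexed modulo $R$. The mask $m_i^j\in\{0,1\}^d$ selects blocks $j,\dots,j+s_i-1$, where $1\le s_i\le R$. Define the capacities

$$p_i=\frac{s_i}{R},\qquad p=\frac1N\sum_i p_i,\qquad p_{\min}=\min_i p_i .$$

The surrogate is the same as in [7]:

$$\Phi(w):=\frac1{NR}\sum_{i=1}^N\sum_{j=0}^{R-1}f_i(m_i^j\odot w).$$

Let $w^*$ and $w_m$ minimize $F$ and $\Phi$ over $\mathcal W$, and put $\Delta(w):=\Phi(w)-\Phi(w_m)$.

In one round, client $i$ receives one sub-model $m_i^j\odot w$, draws $K$ fresh samples, and returns

$$g_i^j(w):=\frac1K\sum_{l=1}^K m_i^j\odot\nabla \ell(m_i^j\odot w;\xi_l).$$

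Memory, communication and gradient evaluations per round are as in [7]. Every occurrence of $g_i^j$ below denotes a new call.

**The stratified estimator.** Fix $a\in\mathcal W$ and an integer $b\ge1/p_{\min}$, and let $j_k=\lfloor kR/b\rfloor$. Independently for each client $i$ and each $k=0,\dots,b-1$, let $J_{ik}$ be the integer part of a uniform point of $[kR/b,(k+1)R/b)$. The server knows the mean mask $\bar m_{ik}=\mathbb E\,m_i^{J_{ik}}$. In $3b$ rounds it computes

$$c_{ik}=g_i^{j_k}(a)+(\mathbf 1-m_i^{j_k})\odot g_i^{j_{k+1}}(a),$$

$$h_b(a)=\frac1{Nb}\sum_{i,k}\Big[g_i^{J_{ik}}(a)+(\bar m_{ik}-m_i^{J_{ik}})\odot c_{ik}\Big].\tag{1}$$

The vector $c_{ik}$ joins the gradients from the two ends of a stratum. It compensates for the coordinates that the random window happens to include or miss. This is why the size of the gradients will not appear in the rate.

Algorithm 1 uses (1) as the anchor gradient of an SVRG loop [10] with Katyusha momentum [11]. We write $\mathcal P$ for the projection onto $\mathcal W$.

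> **Algorithm 1: Stratified Rolling**
>
> **Input:** budget $n$, base length $b_0$, error levels $(\sigma_b)$, and $w_0\in\mathcal W$.
>
> Set $a=\mathcal P\big(w_0-h_{b_0}(w_0)/(pL)\big)$ and $Q=\lfloor n/(20b_0)\rfloor$.
>
> Run $Q$ stages with $b=b_0$, then one stage for each $b=2b_0,4b_0,\dots,2^{\lfloor\log_2Q\rfloor}b_0$. A stage has three steps.
>
> 1. Set $\lambda=\max\{\sigma_b/W,\,2^{-12}p\mu\}$, $\eta=1/(128\lambda b)$, $\theta=64/b$ and $\tau=1/b$. Compute $h=h_b(a)$ and set $y_0=z_0=a$.
> 2. For $t=0,\dots,b-1$, draw independent uniform positions $J_1,\dots,J_N$ and set
> $$x_t=(1-\theta-\tau)y_t+\theta z_t+\tau a,\qquad v_t=h+\frac1N\sum_i\big(g_i^{J_i}(x_t)-g_i^{J_i}(a)\big),$$
> $$z_{t+1}=\mathcal P(z_t-\eta v_t),\qquad y_{t+1}=x_t+\theta(z_{t+1}-z_t).$$
> 3. Replace $a$ by $\big(y_b+(\theta+\tau)\sum_{t=1}^{b-1}y_t\big)\big/\big(1+(b-1)(\theta+\tau)\big)$.
>
> **Output:** $\hat w=a$.

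### 2.1 Convergence in Convex Setting

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, with $\mu\ge0$. We write $\kappa=L/\mu$, and read ratios with denominator $\mu=0$ as $+\infty$.

**Assumption 2 (Bounded domain).** $\|w\|\le W$ for all $w\in\mathcal W$.

**Assumption 3 (Bounded variance).** For $w\in\mathcal W$, the vector $m_i^j\odot\nabla\ell(m_i^j\odot w;\xi)$ has mean $m_i^j\odot\nabla f_i(m_i^j\odot w)$ and variance at most $\delta^2$.

The letters $c$ and $C$ denote positive universal constants, which we have not optimized. Define

$$\sigma_n^2:=\frac{L^2W^2}{Nn^2}+\frac{\delta^2}{NKn},\qquad \varepsilon_n:=\min\Big\{\sigma_nW,\ \frac{\sigma_n^2}{p\mu}\Big\}.\tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

**(a)** *Let $b_0=\lceil\max\{65,\ 1/p_{\min},\ \min\{\sqrt N,64\sqrt\kappa\}\}\rceil$ and $n\ge20b_0$. With $\sigma_b$ as in (2), Algorithm 1 uses at most $n$ rounds, and*

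$$\mathbb E\,\Delta(\hat w)\le 3pLW^2e^{-n/(20b_0)}+C\varepsilon_n.\tag{3}$$

**(b)** *Let $\mu>0$. Take instead $b_0$ to be the least multiple of $R$ that is at least $\max\{65,64\sqrt\kappa,2^{12}\kappa/(pN)\}$. Then (a) holds with $\sigma_b^2=\delta^2/(NKb)$, both in the algorithm and in $\varepsilon_n$.*

**(c)** *If also $\|\nabla f_i\|\le G$ on $\mathcal W$, then in either case*

$$\mathbb E F(\hat w)-F(w^*)\le 3pLW^2e^{-n/(20b_0)}+C\varepsilon_n+\underbrace{(1-p)\Big(2GW+\frac{LW^2}{2}\Big)}_{\text{residual}}.$$

In (a) we have $\varepsilon_n\ge LW^2/(Nn^2)$. The exponential term is therefore $O(\varepsilon_n)$ once

$$n\ge n_0:=Cb_0\log(Nb_0).$$

Since $b_0=O(1/p_{\min}+\sqrt N)$, this burn-in is bounded independently of $R$, $d$ and $\kappa$. Part (b) is meant for budgets that allow many full turns, where the mask sampling error becomes exponentially small.

**■ Comparison to existing works.** For $n=RT$ and $T\ge512\kappa^2\log T$, Theorem 3 of [7] bounds $F(\hat w)-F(w^*)$ by

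$$\tilde O\Big(\frac{L\|w_0-w^*\|^2R^2}{n^2}+\frac{\kappa^3R}{n^2}+\frac{\kappa^2\zeta^2}{\mu n^2}+\frac{\kappa\delta^2R}{\mu Nn}\Big)+\Big(\kappa+\frac1L\Big)(G^2+L^2W^2)\,d(1-p),$$

where $\zeta$ measures gradient dissimilarity. That analysis takes $\Phi$ to be $\mu$-strongly convex. The example $f_i=\frac\mu2\|w\|^2$ shows that the modulus is $p\mu$, so we compare at fixed $p$.

Theorem 1 needs no further assumptions, though it analyzes a different algorithm. Its rate contains no $R$, no $\zeta$ and no logarithms. Its noise term is smaller by a factor of order $\kappa KR$. Its residual is smaller by a factor of at least $2d/3$, because $2GW+LW^2/2\le\frac{3}{2L}(G^2+L^2W^2)$.

Recent reshuffling theory does not give (3). For a strongly convex sum of $R$ terms, Li [12] proves $\tilde O(R/n^2)$ under smoothness, and $\tilde O(1/n^2+R^2/n^3)$ when the average has a Lipschitz Hessian. Neither bound is better than $1/n$ for $n\le R$. Finite-sum variance reduction [6, 10, 11] needs $R$ rounds to form one exact anchor gradient.

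## 3 On the Optimality of Stratified Rolling

In this section $\mathcal W$ is the Euclidean ball of radius $W$, the blocks are single coordinates ($R=d$), and $0\le\mu\le L/2$.

### 3.1 Lower Bound for Rolling Masking

A *rolling algorithm* gives each client one of its $R$ windows per round. The client makes up to $K$ masked stochastic gradient queries, at arbitrary points supported on that window. All choices may be randomized and may depend on all earlier answers of all clients. The output is any $\hat w\in\mathcal W$. This class contains Algorithm 1 and the local-update method of [7].

**Theorem 2.** *Fix an $n$-round rolling algorithm. In each of the two cases below, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb E\,\Delta(\hat w)\ge c\min\Big\{\sigma W,\frac{\sigma^2}{p\mu}\Big\},\qquad \mathbb E\|\hat w-w_m\|^2\ge c\min\Big\{W^2,\frac{\sigma^2}{p^2\mu^2}\Big\}.\tag{4}$$

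**(a)** *Here $\sigma=LW/(\sqrt N n)$. We assume that $R$ and all $1/p_i\ge2$ are powers of two, and that $1/p_{\min}\le n\le R/16$. The instance has exact gradients, and $w_m=w^*$ lies in the interior of $\mathcal W$. The first bound also holds for $\mathbb EF(\hat w)-F(w^*)$. Both bounds persist if each round reveals the entire restriction of $f_i$ to the assigned window.*

**(b)** *Here $\sigma=\delta/\sqrt{NKn}>0$, and $n$ and the capacities are arbitrary. If the capacities are equal, then $w_m=w^*$.*

Thus, under the dyadic conditions of (a) and for $n_0\le n\le R/16$, **the minimax value of $\mathbb E\Delta(\hat w)$ is $\Theta(\varepsilon_n)$.** With exact gradients, this is

$$\Theta\Big(LW^2\min\Big\{\frac1{\sqrt N\,n},\ \frac{\kappa}{pNn^2}\Big\}\Big).$$

In particular, local updates cannot improve the worst-case rate.

**■ On the minimizers of $F$ and $\Phi$.** The worst-case residual in Theorem 1(c) can exceed $\varepsilon_n$, while the actual residual of an instance can be zero. The next result gives the optimal accuracy for the true minimizer at every level of the residual.

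**Corollary 1.** *Let $\mu>0$, and let the capacities be equal and as in Theorem 2(a). Let $n_0\le n\le R/16$ and $0\le r\le2W$. Over instances with $\|w_m-w^*\|\le r$, the minimax value of $\mathbb E\|\hat w-w^*\|^2$ is*

$$\Theta\Big(r^2+\min\Big\{W^2,\frac{\sigma_n^2}{p^2\mu^2}\Big\}\Big).$$

*Algorithm 1 attains it without knowing $r$.*

### 3.2 Lower Bound for Random Masking

The other scheme studied in [7] draws Bernoulli masks. At capacity $1/2$, its surrogate is $\Phi_B(w)=\frac1N\sum_i\mathbb E f_i(m\odot w)$, where $m$ is uniform on $\{0,1\}^d$.

**Theorem 3.** *Let $d\ge\log_2(16Kn)$. Consider any algorithm that makes at most $Kn$ exact value and gradient queries to each $f_i$, at arbitrary points. There are $L$-smooth, $L/2$-strongly convex losses on which*

$$\mathbb E\,\Phi_B(\hat w)-\min_{\mathcal W}\Phi_B\ge\frac{cLW^2}{NKn\log(8Kn)}.$$

On the same class and at the same capacity, the rolling surrogate can be minimized to accuracy $O(LW^2/(Nn^2))$. For fixed $K$, the two rates differ by a factor of order $n/\log n$.

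**Remark 1.** The proof of [7, Theorem 1] asserts a squared distance of $\tilde O(1/n^2)$ to the minimizer of $\Phi_B$ when $\delta=0$. That estimate omits the variance of the masks, and Theorem 3 rules it out. The statement of their theorem also includes a residual, so it is not contradicted.

## 4 Conclusions & Directions for Future Work

The cyclic structure of rolling masks yields a $1/n^2$ rate long before one epoch is complete, and no rolling algorithm does better in that range. Three questions remain open.

- The lower bound on the mask term assumes $p_i\le1/2$ and $n\le R/16$. We have not determined the rate for nearly full windows, or the exact transition to Theorem 1(b).
- We do not claim that the dependence of the residual on $G$ is optimal.
- The analysis is convex, and it treats windows of parameters. Nonconvex losses and the masks induced by windows of neurons need further work.

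# Appendix

**Organization.** Appendix A covers further related work. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 1. Appendix D proves Theorem 3.

## A Additional Related Works

**Sub-model training.** Nonconvex guarantees for masked training appear in [7, 13, 14]. Yang et al. [15] traverse masks without replacement, but they evaluate gradients at the full model. Our residual bound adapts the function-value comparison that [6] makes for unbiased sketches.

**Variance reduction.** SVRG with growing, inexact anchors is studied in [16, 17, 18], and [18] treats the anchor error as a bias. The inner loop of Algorithm 1 and its one-step inequality follow [11, 19].

**Stratified sampling.** Stratified quadrature [20] and lower bounds from randomly signed local perturbations [21] are classical. Quasi-Monte Carlo gradients are used for optimization in [22, 23]. Smoothing a maximum is a standard way to construct hard convex functions [24].

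To our knowledge, the new ingredients here are the estimator (1) with its variance bound, the convex instances of Appendix C, and the resulting minimax rate.

## B Proof of Convergence of Stratified Rolling

We first show that the anchor gradient has variance $O(\sigma_b^2)$. We then show that a stage divides the error by eight, up to an additive $O(\varepsilon_b)$. Doubling $b$ divides $\varepsilon_b$ by at most four, so the error keeps pace with it.

### B.1 Technical Lemmas

Write $\phi_{ij}(w)=f_i(m_i^j\odot w)$ and $D(a,x)=\Phi(a)-\Phi(x)-\langle\nabla\Phi(x),a-x\rangle$.

**Lemma 1.** *$\Phi$ is $pL$-smooth and $p\mu$-strongly convex, and*

$$\frac1{NR}\sum_{i,j}\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(a)\|^2\le2LD(a,x).$$

*Proof.* The Bregman divergence of $\phi_{ij}$ lies between $\frac\mu2\|m_i^j\odot(a-x)\|^2$ and $\frac L2\|m_i^j\odot(a-x)\|^2$. Averaging with $\frac1R\sum_jm_i^j=p_i\mathbf 1$ gives the first claim. Since $\phi_{ij}$ is convex and $L$-smooth, this divergence is also at least $\frac1{2L}\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(a)\|^2$. ∎

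**Lemma 2 (Anchor variance).** *For $a\in\mathcal W$ and $b\ge1/p_{\min}$, we have $\mathbb Eh_b(a)=\nabla\Phi(a)$ and*

$$\mathbb E\|h_b(a)-\nabla\Phi(a)\|^2\le\frac{2L^2W^2}{Nb^2}+\frac{3\delta^2}{NKb}.$$

*The first term can be omitted when $R$ divides $b$.*

*Proof.* Let $h_{ik}$ be the bracket in (1). Since $c_{ik}$ is independent of $J_{ik}$, the correction has mean zero. The laws of $J_{i0},\dots,J_{i,b-1}$ average to the uniform law on the $R$ positions. This proves unbiasedness.

Now fix $i$ and $k$, and drop them from $J_{ik}$, $c_{ik}$, $\bar m_{ik}$ and $m_i^j$. Put $\gamma^j=\nabla f_i(m^j\odot a)$ and $\bar c=\mathbb Ec$. Then

$$h_{ik}-\bar m\odot\bar c=m^J\odot(\gamma^J-\bar c)+\big(g_i^J(a)-m^J\odot\gamma^J\big)+(\bar m-m^J)\odot(c-\bar c).$$

Given $J$, the last two terms are independent and centered. Their second moments are at most $\delta^2/K$ and $2\delta^2/K$.

For the first term, note that $j_k\le J\le j_{k+1}$ and $j_{k+1}-j_k\le\lceil R/b\rceil\le s_i$. Hence windows $j_k$ and $j_{k+1}$ together cover window $J$. On each coordinate of window $J$, the vector $\bar c$ therefore agrees with $\gamma^{j_k}$ or with $\gamma^{j_{k+1}}$. It follows that

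$$\begin{aligned}\|m^J\odot(\gamma^J-\bar c)\|^2&\le\|\gamma^J-\gamma^{j_k}\|^2+\|\gamma^{j_{k+1}}-\gamma^J\|^2\\&\le L^2\|(m^J-m^{j_k})\odot a\|^2+L^2\|(m^{j_{k+1}}-m^J)\odot a\|^2\\&\le L^2\sum_{l=j_k}^{j_{k+1}-1}\|(m^{l+1}-m^l)\odot a\|^2.\end{aligned}$$

The last step holds because a coordinate on which two masks differ must switch at some position between them.

Each coordinate switches at most twice in a full turn. Also, the variance is at most the second moment about any fixed vector. Summing over $k$ gives

$$\sum_k\operatorname{Var}(h_{ik})\le2L^2W^2+3b\delta^2/K.$$

The $h_{ik}$ are independent, so the bound follows on summing over $i$ and dividing by $N^2b^2$. If $R$ divides $b$, each $J_{ik}$ is deterministic and only the gradient noise remains. ∎

Call a length $b\ge\max\{65,1/p_{\min}\}$ *admissible* if, with $\lambda=\max\{\sigma_b/W,2^{-12}p\mu\}$,

$$\sup_{a\in\mathcal W}\operatorname{Var}(h_b(a))\le3\sigma_b^2,\qquad\frac{\delta^2}{NKb}\le\sigma_b^2,\qquad\max\Big\{\frac{pL}{b^2},\frac L{Nb}\Big\}\le\lambda.\tag{5}$$

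Write $u=w_m$ and $\tilde\varepsilon_b=\sigma_b^2/\lambda$. Every $w\in\mathcal W$ satisfies

$$\lambda\|w-u\|^2\le2^{-11}\Delta(w)+4\tilde\varepsilon_b.\tag{6}$$

Indeed, if $\lambda=2^{-12}p\mu$, this follows from strong convexity. Otherwise $\lambda=\sigma_b/W$, and it follows from $\|w-u\|\le2W$.

Let $e$ denote the error of an anchor gradient of admissible length $b$. Young's inequality gives $\langle e,u-w\rangle\le\|e\|^2/(4\lambda)+\lambda\|w-u\|^2$. Hence any random $w\in\mathcal W$, even one that depends on $e$, satisfies

$$\mathbb E\langle e,u-w\rangle\le2^{-11}\mathbb E\Delta(w)+4.75\,\tilde\varepsilon_b.\tag{7}$$

**Lemma 3 (One stage).** *A stage of admissible length $b$ maps $a\in\mathcal W$ to a point $a^+\in\mathcal W$ with*

$$\mathbb E\Delta(a^+)\le\tfrac18\Delta(a)+262\,\tilde\varepsilon_b.$$

*Proof.* We have $\theta+\tau\le1$ and $y_{t+1}=(1-\theta-\tau)y_t+\theta z_{t+1}+\tau a$. So all iterates lie in $\mathcal W$. Condition (5) gives

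$$\eta\theta pL\le\tfrac12,\qquad 2\theta\eta L/N\le\tau.\tag{8}$$

Condition on $e=h-\nabla\Phi(a)$, and let $\Psi(w)=\Phi(w)+\langle e,w\rangle$. This function has the same Bregman divergence $D$ as $\Phi$. Let $\mathbb E_t$ denote expectation given everything before step $t$. Then $\mathbb E_tv_t=\nabla\Psi(x_t)$. Independence across clients and Lemma 1 give

$$\mathbb E_t\|v_t-\nabla\Psi(x_t)\|^2\le\frac{2L}ND(a,x_t)+\nu^2,\qquad\nu^2:=\frac{2\delta^2}{NK}.\tag{9}$$

Put $d_t=z_{t+1}-z_t$ and $r_t=\|z_t-u\|^2$. Smoothness, the projection inequality and Young's inequality give, in this order,

$$\begin{aligned}\Psi(y_{t+1})&\le\Psi(x_t)+\theta\langle\nabla\Psi(x_t),d_t\rangle+\tfrac12pL\theta^2\|d_t\|^2,\\ \langle v_t,d_t\rangle&\le\langle v_t,u-z_t\rangle+\tfrac1{2\eta}\big(r_t-r_{t+1}-\|d_t\|^2\big),\\ \langle\nabla\Psi(x_t)-v_t,d_t\rangle&\le\eta\|v_t-\nabla\Psi(x_t)\|^2+\tfrac1{4\eta}\|d_t\|^2.\end{aligned}$$

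When these are combined, the coefficient of $\|d_t\|^2$ is nonpositive by (8). With (9), we obtain

$$\mathbb E_t\Psi(y_{t+1})\le\Psi(x_t)+\theta\langle\nabla\Psi(x_t),u-z_t\rangle+\tau D(a,x_t)+\theta\eta\nu^2+\frac\theta{2\eta}(r_t-\mathbb E_tr_{t+1}).$$

Next, use the identity

$$\theta(u-z_t)=(1-\theta-\tau)(y_t-x_t)+\theta(u-x_t)+\tau(a-x_t).$$

By convexity and the definition of $D$, the first three terms of the preceding bound sum to at most $(1-\theta-\tau)\Psi(y_t)+\theta\Psi(u)+\tau\Psi(a)$. So the quantities $E_t=\mathbb E[\Psi(y_t)-\Psi(u)\mid e]$ satisfy

$$E_{t+1}\le(1-\theta-\tau)E_t+\tau E_0+\theta\eta\nu^2+\frac\theta{2\eta}\mathbb E[r_t-r_{t+1}\mid e].$$

Summing over $t=0,\dots,b-1$ gives

$$E_b+(\theta+\tau)\sum_{t=1}^{b-1}E_t\le\Big(2-\frac{65}b\Big)E_0+64\eta\nu^2+\frac{32}{\eta b}\|a-u\|^2.$$

The weights on the left sum to $66-65/b\ge65$. By Jensen's inequality,

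$$\mathbb E[\Psi(a^+)-\Psi(u)\mid e]\le\beta E_0+\eta\nu^2+64\lambda\|a-u\|^2,$$

where $\beta=(2-65/b)/(66-65/b)$ is a deterministic number in $[0,1/32]$.

Now average over $e$. Since $\mathbb Ee=0$, we have $\mathbb EE_0=\Delta(a)\ge0$. Also $\eta\nu^2\le\tilde\varepsilon_b/64$ by (5). Thus

$$\mathbb E\Delta(a^+)\le\tfrac1{32}\Delta(a)+\tfrac1{64}\tilde\varepsilon_b+64\lambda\|a-u\|^2+\mathbb E\langle e,u-a^+\rangle.$$

Inserting (6) and (7) yields $(1-2^{-11})\mathbb E\Delta(a^+)\le\frac1{16}\Delta(a)+261\tilde\varepsilon_b$, which implies the claim. ∎

**Lemma 4 (Initialization).** *If $b_0$ is admissible, the initial anchor satisfies $\mathbb E\Delta(a)\le3pLW^2+5\tilde\varepsilon_{b_0}$.*

*Proof.* Let $h=h_{b_0}(w_0)$ and $e=h-\nabla\Phi(w_0)$. The point $a$ minimizes $\langle h,w\rangle+\frac{pL}2\|w-w_0\|^2$ over $\mathcal W$. By smoothness, comparison with $u$, and convexity,

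$$\begin{aligned}\Phi(a)&\le\Phi(w_0)+\langle h,u-w_0\rangle+\tfrac{pL}2\|u-w_0\|^2-\langle e,a-w_0\rangle\\&\le\Phi(u)+2pLW^2+\langle e,u-a\rangle.\end{aligned}$$

Now apply (7). ∎

### B.2 Proof of Theorem 1

**Admissibility.** In both (a) and (b), Lemma 2 and the definition of $\sigma_b$ give the first two conditions in (5).

In (a), we have $L/(Nb)\le L/(\sqrt Nb)\le\sigma_b/W$. If $b\ge\sqrt N$, then $pL/b^2\le L/(\sqrt Nb)$ as well. Otherwise $b\ge64\sqrt\kappa$, and $pL/b^2\le2^{-12}p\mu$.

In (b), every length is a multiple of $R\ge1/p_{\min}$. Both $pL/b^2$ and $L/(Nb)$ are at most $2^{-12}p\mu$.

**Number of rounds.** A stage costs $3b+2b$ rounds. The total is at most $3b_0+5Qb_0+10Qb_0\le n$.

**Recursion.** Since $\sigma_b\le2\sigma_{2b}$, we have $\tilde\varepsilon_b\le4\tilde\varepsilon_{2b}$. Let $b$ be the length of the $k$-th stage. By Lemmas 3 and 4 and induction, after that stage

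$$\mathbb E\Delta(a)\le3pLW^28^{-k}+524\,\tilde\varepsilon_b,$$

because $524\cdot4/8+262=524$.

There are at least $Q\ge n/(40b_0)$ stages, and $8^{-Q}\le e^{-n/(20b_0)}$. The last length exceeds $n/40$, so its $\tilde\varepsilon_b$ is at most $40^2\,2^{12}\varepsilon_n$. This proves (a) and (b).

**Residual.** For $w\in\mathcal W$, convexity and smoothness give

$$0\le f_i(m_i^j\odot w)-f_i(w)+\langle\nabla f_i(w),(\mathbf 1-m_i^j)\odot w\rangle\le\tfrac L2\|(\mathbf 1-m_i^j)\odot w\|^2.$$

The inner product averages over $j$ to $(1-p_i)\langle\nabla f_i(w),w\rangle$. Hence

$$-(1-p)GW\le\Phi(w)-F(w)\le(1-p)\big(GW+\tfrac12LW^2\big).$$

Use the left inequality at $\hat w$ and the right one at $w^*$. Together with $\Phi(w^*)\ge\Phi(w_m)$, this gives (c). ∎

## C Proof of the Lower Bound for Rolling

We divide the cycle into $M\asymp n$ cells and hide one sign for each client and cell. A window reveals only the sign of its own cell, while the minimizer depends on all the signs. The difficulty is to keep the losses convex without adding curvature at the minimizer and without leaking signs to distant queries. The following function of four variables does this.

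**Lemma 5.** *There is a universal $C_0\ge1$ with the following property. For any slopes $t=(t_q)_{q\in\{0,1\}^3}$ in $[-1,1]$, there is a function $\psi_t:\mathbb R^3\times\mathbb R\to\mathbb R$ such that:*

1. *$\psi_t$ is convex and $C_0$-smooth.*
2. *If $\|a-q\|\le1/20$ and $|y|\le1/20$, then $\psi_t(a,y)=\sum_{l:q_l=0}(1-2a_l)+t_qy$.*
3. *If $a_l=0$, then $\psi_t(a,y)$ does not depend on any $t_q$ with $q_l=1$.*

*Proof.* Define

$$B(a,y)=\max\Big\{|y|-\tfrac14,\ \max_q\big(t_qy-\|a-q\|^2\big)\Big\},\qquad\Gamma(a,y)=\|a-\mathbf 1\|^2+B(a,y).$$

The function $\Gamma$ is a maximum of one convex function and eight affine functions, so it is convex.

The term indexed by $q$ can attain the maximum only if $\|a-q\|\le1/2$. Thus active terms have gradients of norm at most $\sqrt2$, and $B$ is $\sqrt2$-Lipschitz.

Suppose that $\|a-q\|\le1/10$ and $|y|\le1/10$. Then the term $q$ is at least $-0.11$, while $|y|-\frac14\le-0.15$ and the other corners are inactive. In this region $\Gamma$ equals the affine function in item 2.

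Let $\psi_t$ be the convolution of $\Gamma$ with a fixed smooth, even probability density $\varphi$ supported in the ball of radius $1/20$. It is convex, and its Hessian has norm at most $C_0:=2+\sqrt2\int\|\nabla\varphi\|$. The convolution preserves affine functions, which gives item 2. If $a_l=0$ and $q_l=1$, the convolution uses only points $(a',y')$ with $\|a'-q\|\ge19/20$. The term $q$ is inactive at those points, which gives item 3. ∎

### C.1 Proof of Theorem 2(a)

**Coordinates.** Let $M$ be the power of two in $[4n,8n)$. Put $H=R/M$ and $S_i=p_iM$. These are integers with $H\ge2$ and $4\le S_i\le M/2$.

For $k$ modulo $M$, let $x_k$ be coordinate $kH$ of $w$, and let $y_k$ be coordinate $kH+1$. *Cell $k$* consists of the starting positions $(k-1)H+1,\dots,kH$.

A window of client $i$ that starts in cell $k$ contains $y_k$. Among the $x$-coordinates, it contains exactly $x_k,\dots,x_{k+S_i-1}$. Since $S_i\le M/2$, we have the following fact.

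> (∗) A window of client $i$ contains both $x_k$ and $x_{k+S_i-1}$ exactly when it starts in cell $k$. In that case it does not contain $x_{k-1}$.

**Losses.** Set

$$\rho=\frac W{2\sqrt M},\qquad\Lambda=\frac L{1000C_0},\qquad\mu'=\max\Big\{\mu,\frac L{2pM\sqrt N}\Big\}\le\frac L2.$$

Let $v$ equal $\rho$ on the $x$-coordinates and zero elsewhere. Given signs $\omega_{ik}\in\{\pm1\}$, let $\psi_{ik}$ be the function of Lemma 5 with

$$t_{(0,1,1)}=\omega_{ik},\qquad t_{(1,1,1)}=\frac{\omega_{ik}}{pM},$$

and all other slopes zero. Define

$$f_i(w)=\frac{\mu'}2\|w-v\|^2+\Lambda\rho^2\sum_{k=1}^M\psi_{ik}\Big(\frac{(x_{k-1},x_k,x_{k+S_i-1})}\rho,\ \frac{y_k}\rho\Big).\tag{10}$$

Each coordinate occurs in at most three summands. So $f_i$ is $\mu'$-strongly convex, and its smoothness constant is at most $\mu'+3C_0\Lambda\le L$. By (∗) and item 3 of Lemma 5, the restriction of $f_i$ to a window starting in cell $k$ depends on no sign other than $\omega_{ik}$.

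**Minimizers.** Put $Z_k=\sum_i\omega_{ik}$, and suppose that $\|w-v\|_\infty<\rho/40$. Under any mask, the first argument of $\psi_{ik}$ is within $\sqrt3/40<1/20$ of a corner $q$, and it vanishes wherever $q$ does. By item 2, the value of $\psi_{ik}$ is a constant plus $t_q$ times its last argument.

By (∗), rolling masks produce the corner $(0,1,1)$ at a fraction $1/M$ of the positions, and they never produce $(1,1,1)$. The unmasked model produces $(1,1,1)$. Therefore, on this neighborhood,

$$\Phi(w)=\text{const}+\frac{p\mu'}2\|w-v\|^2+\frac{\Lambda\rho}{NM}\sum_kZ_ky_k,\qquad F(w)=\text{const}+\frac{\Phi(w)}p.$$

Assume that $|Z_k|\le10\sqrt N$ for all $k$. The stationary point of this quadratic agrees with $v$, except that

$$y_k=-\alpha Z_k,\qquad\alpha=\frac{\Lambda\rho}{pNM\mu'}.$$

Here $|y_k|\le20\Lambda\rho/L\le\rho/50$. So the point lies in the neighborhood and in the interior of $\mathcal W$. By convexity, it equals both $w_m$ and $w^*$.

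**Information.** Let $\mathbb P$ draw the columns $(\omega_{ik})_{i\le N}$ independently, each uniformly subject to $|Z_k|\le10\sqrt N$. Let $\mathbb P_k$ be the same law with the restriction on column $k$ removed. By Chebyshev's inequality, the total variation distance between $\mathbb P$ and $\mathbb P_k$ is at most $0.01$.

Let $A_k$ be the event that at most $N/2$ clients ever receive a window starting in cell $k$. There are $Nn$ assignments and $M\ge4n$ cells. So on every run, at least half of the events $A_k$ occur.

Under $\mathbb P_k$, condition on the algorithm's randomness and on the signs of all visited client–cell pairs. This fixes $\hat w$ and $A_k$. The unvisited signs of column $k$ remain independent and uniform. On $A_k$, their sum $X$ has $N'\ge N/2$ terms.

Since $\mathbb EX^4\le3N'^2$, the Paley–Zygmund inequality gives $\Pr(X^2\ge N'/4)\ge3/16$. By symmetry, $X$ is at distance at least $\sqrt{N/8}$ from any fixed number with probability at least $3/32$. For the event $B_k=\{|\hat y_k+\alpha Z_k|\ge\alpha\sqrt{N/8}\}$, we obtain

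$$\mathbb P(B_k)\ge\tfrac3{32}\big(\mathbb P(A_k)-0.01\big)-0.01.$$

The average of the right side over $k$ exceeds $1/30$. Hence, under $\mathbb P$,

$$\mathbb E\|\hat w-w_m\|^2\ge\frac{M\alpha^2N}{240}=\frac{\Lambda^2W^2}{960\,p^2NM^2\mu'^2}.$$

Some fixed array of signs in the support of $\mathbb P$ satisfies the same bound. Strong convexity gives

$$\Delta(\hat w)\ge\frac{p\mu'}2\|\hat w-w_m\|^2,\qquad F(\hat w)-F(w^*)\ge\frac{\mu'}2\|\hat w-w_m\|^2.$$

Substituting the value of $\mu'$ and using $M<8n$ proves the claims. ∎

### C.2 Proof of Theorem 2(b)

We use Assouad's argument. Put $\beta=\sigma/(2p)$ and $z=\beta\omega/\sqrt d$, where $\omega$ is uniform on $\{\pm1\}^d$. Let

$$f_i(w)=\frac\mu2\|w\|^2-\frac p{p_i}\langle z,w\rangle.$$

Add independent $\mathcal N(0,\delta^2/s_i)$ noise to each gradient coordinate, so that Assumption 3 holds. Then $\Phi(w)=p\big(\frac\mu2\|w\|^2-\langle z,w\rangle\big)$. For equal capacities this is $pF$, so $w_m=w^*$.

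With $\mu''=\max\{\mu,\beta/W\}$, write

$$\frac{\Phi(w)}p=\text{const}+\frac{\mu''}2\Big\|w-\frac z{\mu''}\Big\|^2+\frac{\mu''-\mu}2\big(W^2-\|w\|^2\big).$$

The last term is nonnegative on $\mathcal W$ and vanishes at $z/\mu''$. Hence $w_m=z/\mu''$, and $\Delta(w)\ge\frac{p\mu''}2\|w-w_m\|^2$ on $\mathcal W$.

Compare the laws of the transcript before and after flipping $\omega_l$. A query by client $i$ contributes $2p^2\beta^2/(p_i\delta^2)$ to their KL divergence if its window contains $l$, and zero otherwise. Each window contains $p_id$ coordinates. By the chain rule, the divergence averaged over $l$ is at most

$$2p^2\beta^2NKn/\delta^2=1/2.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Thus $\operatorname{sign}(\hat w_l)\ne\omega_l$ with average probability at least $1/4$. It follows that $\mathbb E\|\hat w-w_m\|^2\ge\beta^2/(4\mu''^2)$ for some $\omega$, which gives (4). ∎

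### C.3 Proof of Corollary 1

For the upper bound, use

$$\|\hat w-w^*\|^2\le2r^2+2\min\{4W^2,\ 2\Delta(\hat w)/(p\mu)\}$$

and Theorem 1(a). For equal capacities, both instances of Theorem 2 have $w_m=w^*$. They give the second term of the lower bound.

For the term $r^2$, use (10) with $\mu'=L/2$. Give every summand the same slope $t_{(1,1,1)}=\pm r/(2W)$, and set all other slopes to zero. By (∗), no window contains all three $x$-coordinates of a summand. By item 3 of Lemma 5, the two instances are indistinguishable.

The computation of the minimizers in C.1 now gives $w_m=v$ and $w^*=v\pm z$ for a fixed vector $z$ with $\|z\|=\Lambda r/(2L)\le r$. On one of the two instances, $\mathbb E\|\hat w-w^*\|^2\ge\|z\|^2=cr^2$. ∎

## D Proof of the Lower Bound for Random Masking

Bernoulli masks on $k$ coordinates produce $2^k$ well-separated models. We hide one sign near each of them.

Let $M=2^k\in[4Kn,8Kn)$ and $\rho=W/(2\sqrt k)$. Write $x$ for the first $k$ coordinates of $w$ and $y$ for the next one. Let $v$ equal $\rho$ on $x$ and zero elsewhere.

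Fix a smooth function $\chi_0$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/8,\infty)$. Put $\chi(a,y)=y\,\chi_0(\|a\|^2+y^2)$. With $z=(a,y)$ and $e_y$ the last basis vector,

$$\nabla^2\chi=2\chi_0'\,(e_yz^\top+ze_y^\top+yI)+4y\chi_0''\,zz^\top.$$

Its norm is at most a constant $C_1\ge1$ that does not depend on $k$. With $\Lambda=L/(8C_1)$ and independent uniform signs $\omega_{iq}$, define

$$f_i(w)=\frac{3L}8\|w-v\|^2+\Lambda\rho^2\sum_{q\in\{0,1\}^k}\omega_{iq}\,\chi\Big(\frac x\rho-q,\frac y\rho\Big).$$

The summands have disjoint supports. Hence $\frac L2I\preceq\nabla^2f_i\preceq LI$, and each query depends on at most one sign.

Let $\bar\omega$ be the average of all $NM$ signs. For $\|w-v\|<\rho/4$,

$$\Phi_B(w)=\text{const}+\frac{3L}{16}\|w-v\|^2+\frac{\Lambda\rho}2\,\bar\omega y.$$

The stationary point agrees with $v$, except that $y^*=-4\Lambda\rho\bar\omega/(3L)$. Since $|y^*|\le\rho/6$, it lies in this neighborhood and in $\mathcal W$. It is therefore the minimizer.

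At most $NKn\le NM/4$ signs are revealed. Given these signs and the algorithm's randomness, $\bar\omega$ has variance at least $3/(4NM)$. Since $\Phi_B$ is $L/4$-strongly convex,

$$\mathbb E\Big[\Phi_B(\hat w)-\min_{\mathcal W}\Phi_B\Big]\ge\frac L8\Big(\frac{4\Lambda\rho}{3L}\Big)^2\frac3{4NM}\ge\frac{cLW^2}{NKn\log(8Kn)}.$$

Some fixed choice of signs satisfies this bound, which proves Theorem 3. ∎
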